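# Lower Bounds on Kernel Evaluations for a Single Large Margin Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider distributions of radius $R$ that are separable with margin $\gamma$, and let $N=(R/\gamma)^2$. Freund and Schapire's voted-perceptron algorithm reaches expected error $\epsilon$ on them with $O(N/\epsilon)$ examples and $O(N^2/\epsilon)$ kernel evaluations. We prove a matching lower bound for learners that see the instances only through kernel evaluations. For $N$ above an absolute constant and $\epsilon\le 1/24$, any such learner that guarantees error $\epsilon$ from $O(N/\epsilon)$ examples needs $\Omega(N^2/\epsilon)$ evaluations in the worst case. This holds even if it has to label just one test instance and may choose every evaluation after that instance arrives. With unlimited examples, the bound weakens by a factor of at most $O(\log N)$. The same bounds hold for the polynomial kernel of each degree.

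## 1 INTRODUCTION

The cost of a kernel method is usually measured by the number of times it evaluates the kernel. Freund and Schapire [8] showed that large margin classification is cheap in this sense. Suppose that the data have radius $R$ and margin $\gamma$, and write $N=(R/\gamma)^2$. One epoch of their voted-perceptron algorithm on $m$ examples takes at most $mN$ evaluations, each prediction takes at most $N$ more, and the expected error is at most $2N/(m+1)$.

Error $\epsilon$ therefore costs $O(N/\epsilon)$ examples and $O(N^2/\epsilon)$ evaluations. The first quantity is known to be optimal [6]. The second has not, to our knowledge, been improved. Cotter, Shalev-Shwartz and Srebro [4] obtain the same order, up to logarithms, for their support vector machine solver, and worse orders for the other solvers they compare.

The closest lower bounds concern the computation of a whole predictor. Cesa-Bianchi, Mansour and Shamir [2] bound the number of kernel entries needed to output a coefficient vector that nearly minimizes a regularized loss, including the hinge loss. Fernández, Woodruff and Yasuda [7] give a nearly tight bound for approximating the coefficients of kernel ridge regression, and point out that this criterion does not directly measure predictive performance. Clarkson, Hazan and Woodruff [3] prove lower bounds in a different model, in which the algorithm reads coordinates of the data.

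A classifier, however, need not compute any coefficients. It can wait for the test instance and look only at the relevant part of the data, in the spirit of Vapnik's transduction [12]. The bounds just cited from [2, 7] use repeated copies of orthogonal vectors, and on such data waiting is very effective. If the support consists of $N$ orthonormal vectors, we can compare the test instance with $\lceil N/\epsilon\rceil$ examples and copy the label of a match. This gives error at most $\epsilon$ and saves a factor of order $N$. For learners that may wait, the only earlier bound we know of is the $\Omega(N/\epsilon)$ that comes from counting the examples they touch.

We show that this saving is impossible in general. Let $N$ be large enough and $\epsilon\le1/24$. A learner that has $m$ examples, sees them only through the kernel, and guarantees expected error $\epsilon$ needs a worst-case budget of

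$$\Omega\left(\frac{N^2}{\epsilon\,\ln\bigl(2+\min\{\epsilon m/N,\;N\}\bigr)}\right)$$

evaluations to make *one* prediction. For $m=O(N/\epsilon)$ the logarithm is a constant. So, in the worst case, a single label is as expensive as training the entire voted perceptron. We also prove a trade-off between training and prediction that has no logarithm for any $m$.

The construction hides a few informative examples among many uninformative ones. Telling the two kinds apart costs about $N$ evaluations per example. About one example in $1/\epsilon$ is informative. The evidence about a difficult test instance is spread so evenly that about $N$ informative examples are needed. The main task is to make these three costs multiply while keeping the margin.

Several tools are borrowed. The cost of placing an instance among orthogonal clusters also drives the bound in [7]. We spread the evidence with the polynomial designs of Nisan and Wigderson [10]. We control the margin with the extra coordinates used in [8, Theorem 2], a technique close to that of Klasner and Simon [9]. The last step is Le Cam's two-point method (see [11]), with the accounting for adaptive observations that is standard for bandit problems [1].

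Section 2 defines the model and the hard distributions. Section 3 proves the lower bounds for the ordinary inner product, and Section 4 transfers them to other kernels. Section 5 lists the questions that remain.

## 2 THE MODEL AND THE CONSTRUCTION

Until Section 4, instances are unit vectors in a Euclidean space of any finite dimension, and the kernel is the inner product. Labels are in $\{-1,+1\}$. A distribution is *$N$-separable* if some $\mathbf w$ with $\|\mathbf w\|^2\le N$ satisfies $y(\mathbf w\cdot\mathbf x)\ge1$ on its support. This corresponds to $R=1$ and $\gamma\ge N^{-1/2}$. We write $[n]=\{1,\dots,n\}$.

The training examples $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ and the test example $(\mathbf x_0,y_0)$ are i.i.d. A *learner* receives $y_1,\dots,y_m$ for free. It learns about the instances only through *queries*: the query $(i,j)$ returns the exact value of $\mathbf x_i\cdot\mathbf x_j$. Since the instances have unit length, we may assume $i\ne j$. There are two stages.

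1. In the *training stage* the learner makes at most $Q_1$ queries with $i,j\in[m]$.
2. In the *prediction stage* it makes at most $Q_2$ queries with $i,j\in\{0,\dots,m\}$, and then outputs a label $\hat y$.

The budgets are hard limits on every run, and we write $Q=Q_1+Q_2$. A learner that postpones all its work has $Q_1=0$. Queries may be adaptive and randomized, and all other computation is free. The learner is *$(N,\epsilon)$-accurate* if $\Pr[\hat y\ne y_0]\le\epsilon$ for every $N$-separable distribution.

In these terms, Corollary 4 and Section 4 of [8], together with the perceptron mistake bound, give the following.

**Theorem 1 (Freund and Schapire)** *On any $N$-separable distribution, the voted-perceptron algorithm with one epoch has expected error at most $2N/(m+1)$. It makes at most $mN$ queries in training and at most $N$ in prediction.*

We now build the hard distributions. Let $q\ge5$ be a prime, let $h=q^2$, and let $n$ be an integer with $h\le n\le h^2$. Index the coordinates of $\mathbb R^h$ by $\mathbb F_q\times\mathbb F_q$. Choose $n$ of the $h^2$ polynomials of degree at most 3 over $\mathbb F_q$. Let $\mathbf g_a$ be $q^{-1/2}$ times the indicator of the graph of the $a$th polynomial. Distinct polynomials agree in at most three points, so

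$$\|\mathbf g_a\|=1,\qquad (\mathbf g_a\cdot\mathbf g_b)^2\le 9/h\quad\text{for }a\ne b. \tag{1}$$

Define

$$\phi(s)=\bigl(\min\{1,\max\{0,s-1\}\}\bigr)^2 .$$

Then $\phi(s)=0$ for $s\le1$, $\phi(s)=1$ for $s\ge2$, and $\sqrt\phi$ is 1-Lipschitz.

Fix an integer $L\ge1$ and a number $p\in(0,1/2]$, and put $M=50(m+1)^2$. Let $\mathbf e_1,\dots,\mathbf e_n$ be an orthonormal basis of $\mathbb R^n$. Let the vectors $\mathbf f_{\ell,y}$ (for $\ell\in[L]$, $y=\pm1$) and $\mathbf f'_r$ (for $r\in[M]$) form an orthonormal basis of $\mathbb R^{2L+M}$. Figure 1 defines a distribution $\mathcal D_{\mathbf u}$ for each $\mathbf u\in\mathbb R^h$.

> - Draw, independently and uniformly, a *pattern* $a\in[n]$, a label $y\in\{-1,+1\}$, a *cluster* $\ell\in[L]$ and a *tag* $r\in[M]$.
> - Set the *type* $t$ to 1 with probability $p\,\phi(y\,\mathbf u\cdot\mathbf g_a)$, and to 0 otherwise.
> - If $t=0$, set $\mathbf z=\mathbf f_{\ell,y}$. If $t=1$, set $\mathbf z=\mathbf f'_r$.
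> - Output the unit vector $\mathbf x=(\mathbf g_a,\mathbf e_a,\mathbf z)/\sqrt3$ with label $y$.

Figure 1: Drawing an example from $\mathcal D_{\mathbf u}$.

The label of an example of type 0 is determined by its third block. The label of an example of type 1 is $\mathrm{sign}(\mathbf u\cdot\mathbf g_a)$. The pair $(a,y)$ is uniform whatever $\mathbf u$ is, so a learner finds out nothing about $\mathbf u$ unless it finds out something about the types.

## 3 ANALYSIS

Throughout this section, $\mathbf u$ has independent Gaussian coordinates of mean 0 and variance 16. Given $\mathbf u$, all $m+1$ examples are drawn independently from $\mathcal D_{\mathbf u}$. The variables of example $i$ are $a_i,y_i,\ell_i,r_i,t_i$. Probabilities include the choice of $\mathbf u$ unless we say otherwise.

We first check that $\mathcal D_{\mathbf u}$ usually has a large margin. We then show that $Q$ queries can be answered by looking at $O(Q/L)$ types on average. Finally we bound what those types reveal about the test label.

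### 3.1 THE MARGIN

The weight on a cluster must overcome the score $\mathbf u\cdot\mathbf g_a$ when that score has the wrong sign. Overcoming the largest score would cost a factor of order $\ln n$. We instead use the second block to clip the few large scores, which reduces the factor to $\ln(2n/h)$. This is what makes the final bound tight when $m=O(N/\epsilon)$.

**Lemma 2** *Suppose that*

$$4000\,h+300\,L\ln(2n/h)\le N. \tag{2}$$

*Then $\mathcal D_{\mathbf u}$ is $N$-separable with probability at least $39/40$.*

**Proof:** Let $B=\sqrt{32\ln(2n/h)}$. Then $B>4.7$, so $(B+1)^2\le\frac32B^2$. Put $s_a=\mathbf u\cdot\mathbf g_a$, and let $\bar s_a$ be the point of $[-B,B]$ nearest to $s_a$. Define

$$\mathbf w=\sqrt3\,\Bigl(\mathbf u,\ \sum_a(\bar s_a-s_a)\,\mathbf e_a,\ (B+1)\sum_{\ell,y}y\,\mathbf f_{\ell,y}\Bigr).$$

An example of type 0 has $y(\mathbf w\cdot\mathbf x)=y\bar s_a+B+1\ge1$. An example of type 1 occurs only when $ys_a>1$, and then $y(\mathbf w\cdot\mathbf x)=y\bar s_a\ge1$.

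It remains to bound $\|\mathbf w\|$. Each $s_a$ is Gaussian with mean 0 and variance 16, so $\Pr[|s_a|>v]\le e^{-v^2/32}$ for $v\ge0$. Hence

$$\mathrm E\,(\bar s_a-s_a)^2=\int_0^\infty 2v\Pr[|s_a|>B+v]\,dv\le e^{-B^2/32}\int_0^\infty2v\,e^{-v^2/32}\,dv=\frac{16h}{n}.$$

Thus $X=\|\mathbf u\|^2+\sum_a(\bar s_a-s_a)^2$ has mean at most $32h$. By Markov's inequality, $X\le1280h$ with probability at least $39/40$. In that case

$$\|\mathbf w\|^2=3X+6L(B+1)^2\le3840\,h+288\,L\ln(2n/h)\le N.\qquad\blacksquare$$

### 3.2 CONVERTING QUERIES TO INSPECTIONS

An *inspector* is a randomized two-stage procedure of the following kind. It receives $(a_i,y_i)$ for all $i\in[m]$ at the start, and it receives $a_0$ at the start of the second stage. In either stage it may adaptively *inspect* indices $i\in[m]$, each at most once, and so learn $t_i$. At the end it outputs a guess for $y_0$. Let $I_1$ and $I_2$ be the sets of indices inspected in the two stages, and let $I=I_1\cup I_2$.

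**Lemma 3** *For every learner there is an inspector with the following properties.*

(a) $\Pr[t_0=1\text{ and the learner errs}]\ge0.99\,\Pr[t_0=1\text{ and the inspector errs}]$.

(b) $\mathrm E|I_\nu|\le12Q_\nu/L$ *for $\nu=1,2$.*

(c) *The expected number of $i\in I$ with $a_i=a_0$ is at most*

$$J=\min\left\{\frac mn,\ \ \frac{2Q}n,\ \ \frac{12Q_1}{Ln}+\frac{12Q_2}L\right\}.$$

**Proof:** The inspector draws $\ell_1,\dots,\ell_m$ uniformly with its own coins. The clusters of the sample are independent of $\mathbf u$ and of all patterns, labels, tags and types. We may therefore identify them with the inspector's draws.

The inspector runs the learner on the labels $y_1,\dots,y_m$. It answers the query $(i,j)$ with

$$\tfrac13\bigl(\mathbf g_{a_i}\cdot\mathbf g_{a_j}+\mathbf 1[a_i=a_j]+\chi_{ij}\bigr).$$

Here $\chi_{ij}=1$ if $i,j\ge1$, $\ell_i=\ell_j$, $y_i=y_j$ and $t_i=t_j=0$, and $\chi_{ij}=0$ otherwise. It inspects a training index the first time that either of two rules applies to it.

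1. The index occurs in a query $(i,j)$ with $i,j\ge1$ and $\ell_i=\ell_j$.
2. The index has occurred in at least $L/4$ queries of the current stage.

Rule 1 supplies every type needed to compute $\chi_{ij}$. The inspector outputs the learner's prediction.

*Part (a).* If $t_0=1$ and the tags $r_0,\dots,r_m$ are distinct, every simulated answer is the true inner product. The tags are distinct with probability at least $1-\binom{m+1}2/M\ge0.99$. This event is independent of $(t_0,y_0)$ and the inspector's run, taken jointly, which proves (a).

*Part (b).* Fix all the randomness except $\ell_1,\dots,\ell_m$. The run is then determined by the outcomes of the comparisons "$\ell_i=\ell_j$?" made for the successive queries between training indices.

Condition on these outcomes up to some moment, and suppose that the next query compares an uninspected index $i$ with $j$. By rule 2, $i$ has taken part in fewer than $L/2$ earlier comparisons over the two stages. By rule 1, all of them were negative. Condition also on every cluster other than $\ell_i$. The only constraint on $\ell_i$ is that it differs from the clusters of its earlier partners. So $\ell_i$ is uniform on more than $L/2$ values, and it equals $\ell_j$ with probability at most $2/L$.

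A query has two indices, so rule 1 causes at most $4Q_\nu/L$ inspections in stage $\nu$ in expectation. Rule 2 causes at most $2Q_\nu/(L/4)=8Q_\nu/L$. This proves (b).

*Part (c).* The whole training set contains $m/n$ indices with $a_i=a_0$ in expectation, which gives the first bound.

For the second, call a training index *touched* once it has occurred in a query. Every inspected index is touched, and at most $2Q$ indices are touched. The next query is determined by the learner's coins, the training labels, $a_0$, and the variables of the indices touched so far. Given all these and $\mathbf u$, the pattern of an untouched index is still uniform, because $a$ and $y$ are independent under $\mathcal D_{\mathbf u}$. Each newly touched index therefore has $a_i=a_0$ with conditional probability $1/n$.

For the third, $a_0$ is uniform and independent of the training data and the first stage. So $I_1$ contributes $\mathrm E|I_1|/n$, and $I_2$ contributes at most $\mathrm E|I_2|$. Now apply (b). ∎

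### 3.3 WHAT THE INSPECTIONS REVEAL

We reflect $\mathbf u$ in the hyperplane orthogonal to $\mathbf g_{a_0}$. This reverses the label of a test example of type 1. By (1), it hardly changes the distribution of types for any other pattern.

**Lemma 4** *For any inspector, let $W=\mathrm E\sum_{i\in I}(\mathbf g_{a_0}\cdot\mathbf g_{a_i})^2$. Then*

$$\Pr[t_0=1\text{ and the inspector errs}]\ge\frac p4\left(0.61-16\sqrt{pW}\right).$$

**Proof:** Put $\tau=\mathbf u\cdot\mathbf g_{a_0}$ and $\mathbf u^*=\mathbf u-2\tau\mathbf g_{a_0}$. The map $(\mathbf u,a_0)\mapsto(\mathbf u^*,a_0)$ preserves the joint distribution of the pair and changes the sign of $\tau$. The variable $\tau$ is Gaussian with mean 0 and variance 16.

The inspector's *transcript* consists of its coins, the pairs $(a_i,y_i)$ for $i\in[m]$, and the results of its inspections. Fix $(\mathbf u,a_0)$. Let $P$ be the distribution of the transcript, and let $P^*$ be its distribution when $\mathbf u$ is replaced by $\mathbf u^*$. Let $\Delta$ be the total variation distance between them.

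Given $(\mathbf u,a_0)$, the pair $(y_0,t_0)$ is independent of the transcript. The event $t_0=1$ has probability $\frac p2\phi(|\tau|)$ and forces $y_0=\mathrm{sign}\,\tau$. Write $\hat y$ for the inspector's output. Averaging over the reflection, we get

$$\begin{aligned}
\Pr[t_0=1,\ \hat y\ne y_0]
&=\frac p2\,\mathrm E\bigl[\phi(|\tau|)\,P(\hat y\ne\mathrm{sign}\,\tau)\bigr]\\
&=\frac p4\,\mathrm E\Bigl[\phi(|\tau|)\bigl(P(\hat y\ne\mathrm{sign}\,\tau)+P^*(\hat y=\mathrm{sign}\,\tau)\bigr)\Bigr]\\
&\ge\frac p4\,\mathrm E\bigl[\phi(|\tau|)(1-\Delta)\bigr]\\
&\ge\frac p4\,(0.61-\mathrm E\Delta).
\end{aligned}$$

The last step uses $\phi\le1$ and $\mathrm E\,\phi(|\tau|)\ge\Pr[|\tau|\ge2]>0.61$.

To bound $\Delta$, fix $(\mathbf u,a_0)$ again and define

$$\pi_i=p\,\phi(y_i\,\mathbf u\cdot\mathbf g_{a_i}),\qquad \pi_i^*=p\,\phi(y_i\,\mathbf u^*\cdot\mathbf g_{a_i}),\qquad\bar\pi_i=\frac{\pi_i+\pi_i^*}2 .$$

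Let $\bar P$ be the distribution of the transcript when, given the patterns and labels, the types are independent with means $\bar\pi_i$.

Relative entropy is at most the $\chi^2$ divergence, and $\bar\pi_i\le1/2$. So the relative entropy of $\mathrm{Bernoulli}(\pi_i)$ with respect to $\mathrm{Bernoulli}(\bar\pi_i)$ is at most

$$\frac{(\pi_i-\bar\pi_i)^2}{\bar\pi_i(1-\bar\pi_i)}\le\frac{(\pi_i-\pi_i^*)^2}{\pi_i+\pi_i^*}\le2\left(\sqrt{\pi_i}-\sqrt{\pi_i^*}\right)^2\le8p\,\tau^2(\mathbf g_{a_0}\cdot\mathbf g_{a_i})^2 .$$

The last inequality holds because $\sqrt\phi$ is 1-Lipschitz. If $\bar\pi_i=0$, the relative entropy is zero and the final bound still holds.

The coins, patterns and labels have the same distribution under $P$ and $\bar P$. Given these and the earlier inspections, a newly inspected $t_i$ has mean $\pi_i$ under $P$ and mean $\bar\pi_i$ under $\bar P$. The chain rule, applied to the at most $m$ inspections, gives

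$$\mathrm{KL}(P\,\|\,\bar P)\le8p\,\tau^2\,V(\mathbf u,a_0),\qquad\text{where } V(\mathbf u,a_0)=\mathrm E_P\sum_{i\in I}(\mathbf g_{a_0}\cdot\mathbf g_{a_i})^2 .$$

In the same way, $\mathrm{KL}(P^*\,\|\,\bar P)\le8p\,\tau^2\,V(\mathbf u^*,a_0)$. By Pinsker's inequality, total variation distance is at most $\sqrt{\mathrm{KL}/2}$. The triangle inequality then yields

$$\Delta\le2|\tau|\sqrt p\left(\sqrt{V(\mathbf u,a_0)}+\sqrt{V(\mathbf u^*,a_0)}\right).$$

Both $V(\mathbf u,a_0)$ and $V(\mathbf u^*,a_0)$ have mean $W$, and $\mathrm E\tau^2=16$. The Cauchy–Schwarz inequality gives $\mathrm E\Delta\le16\sqrt{pW}$. ∎

### 3.4 COMBINING THE THREE STEPS

The three lemmas give one inequality, from which both main bounds follow by a choice of parameters. Let $\kappa=1/(12\cdot160^2)$.

**Lemma 5** *Let $0<\epsilon\le1/24$, and let $h,n,L$ be as in Section 2 and satisfy (2). Then every $(N,\epsilon)$-accurate learner satisfies*

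$$\frac{108\,Q}{hL}+J\ge\frac\kappa\epsilon ,$$

*where $J$ is as in Lemma 3.*

**Proof:** Set $p=12\epsilon$ and take the inspector of Lemma 3. By (1) and parts (b) and (c) of that lemma,

$$W\le\frac9h\,\mathrm E|I|+J\le\frac{108\,Q}{hL}+J .$$

If the claim fails, then $pW<160^{-2}$. Lemma 4 and part (a) of Lemma 3 give

$$\Pr[t_0=1\text{ and the learner errs}]\ge0.99\cdot\frac p4\cdot0.51>\frac p8 .$$

For every $\mathbf u$ we have $\Pr[t_0=1\mid\mathbf u]\le p$. By Lemma 2, the vectors $\mathbf u$ for which $\mathcal D_{\mathbf u}$ is not $N$-separable therefore contribute at most $p/40$ to this probability. So on some $N$-separable $\mathcal D_{\mathbf u}$ the learner has error at least $p/8-p/40=p/10>\epsilon$, a contradiction. ∎

In what follows, $c>0$ denotes an absolute constant. We have not tried to optimize the constants.

**Theorem 6** *Let $N\ge10^6$ and $0<\epsilon\le1/24$. Every $(N,\epsilon)$-accurate learner with $m$ training examples has*

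$$Q\ge\frac{c\,N^2}{\epsilon\,\ln\bigl(2+\min\{\epsilon m/N,\;N\}\bigr)} .$$

**Proof:** By Bertrand's postulate, there is a prime $q\ge5$ for which $h=q^2$ satisfies

$$N/32000\le h\le N/8000. \tag{3}$$

Put $\mu=\min\{m,2Q\}$. If $2\epsilon\mu/\kappa>h^2$, then $Q\ge\mu/2>\kappa h^2/(4\epsilon)$, and the theorem follows from (3). Otherwise set

$$n=\max\{h,\lceil2\epsilon\mu/\kappa\rceil\},\qquad L=\left\lfloor\frac N{600\ln(2n/h)}\right\rfloor .$$

Then $h\le n\le h^2$, and (2) holds. The number inside the floor is at least 1, because $N\ge8000h\ge600\ln(2h)$. Hence $L\ge1$ and $L\ge N/(1200\ln(2n/h))$.

Our choice of $n$ gives $J\le\mu/n\le\kappa/(2\epsilon)$. By Lemma 5,

$$Q\ge\frac{\kappa hL}{216\,\epsilon}\ge\frac{\kappa}{216\cdot32000\cdot1200}\cdot\frac{N^2}{\epsilon\ln(2n/h)} .$$

Finally, $n/h\le h\le N$. Also $n\le h+2\epsilon m/\kappa$, so (3) gives $n/h\le1+(64000/\kappa)\,\epsilon m/N$. Thus $\ln(2n/h)$ is at most an absolute constant times $\ln(2+\min\{\epsilon m/N,N\})$. ∎

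Substituting $\epsilon=CN/(m+1)$ gives a direct converse to Theorem 1.

**Corollary 7** *Let $C\ge1$, $N\ge10^6$ and $m\ge24CN$. A learner whose expected error is at most $CN/(m+1)$ on every $N$-separable distribution has*

$$Q\ge\frac{c\,mN}{C\ln(2+C)} .$$

The corollary applies with $C=2$ to any procedure that computes the label that the voted perceptron assigns to $\mathbf x_0$. It also applies to the perceptron run to convergence and to the maximal-margin hyperplane through the origin, whose expected errors are at most $N/(m+1)$ (see [8, Theorem 6] and [12]). In this range of parameters, any implementation of these rules by queries needs $\Omega(mN)$ of them in the worst case, even to find one label.

If predictions have to be cheap, the logarithm disappears however many examples are available.

**Theorem 8** *Let $N\ge10^6$ and $0<\epsilon\le1/24$. For every $m$, every $(N,\epsilon)$-accurate learner has*

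$$Q_1+N\,Q_2\ge\frac{c\,N^2}\epsilon\qquad\text{and}\qquad Q_2\ge(1-2\epsilon)\lfloor N/2\rfloor .$$

**Proof:** Choose $h$ as in (3), and let $n=h$ and $L=\lfloor N/(600\ln2)\rfloor$, so that (2) holds. Apply Lemma 5 with the third bound in the definition of $J$. Since $h\ge25$, we obtain

$$\frac\kappa\epsilon\le\frac{108(Q_1+Q_2)}{hL}+\frac{12Q_1}{hL}+\frac{12Q_2}L\le\frac{120\,Q_1}{hL}+\frac{17\,Q_2}L .$$

Both $h$ and $L$ are of order $N$, so the first inequality follows.

The second is a variant of a standard argument; compare the lower bound on the number of support vectors in [5]. Let $k=\lfloor N/2\rfloor$. The uniform distribution on $2k$ orthonormal vectors, $k$ with each label, is $N$-separable. Fix the training set and the coins, and follow the run in which every query involving $\mathbf x_0$ returns zero. This run compares $\mathbf x_0$ with at most $Q_2$ of the vectors and outputs some label. At least $k-Q_2$ vectors of the opposite label produce exactly this run when they serve as the test instance. Hence $\epsilon\ge(k-Q_2)/(2k)$. ∎

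In particular, a learner with $Q_2\le cN/(2\epsilon)$ must spend $\Omega(N^2/\epsilon)$ queries in training. For $\epsilon$ below an absolute constant, this covers every learner whose predictions cost at most $N$ queries, as the voted perceptron's do.

## 4 POLYNOMIAL KERNELS

The experiments in [8] use the kernels $K_d(\mathbf x,\mathbf x')=(1+\mathbf x\cdot\mathbf x')^d$. A learner designed for just one of these kernels obeys the same lower bounds.

**Corollary 9** *Fix an integer $d\ge1$, and let $N\ge3\cdot10^6$ and $0<\epsilon\le1/24$. Suppose that a learner sees the instances only through evaluations of $K_d$. Suppose also that it has expected error at most $\epsilon$ on every distribution, in every input dimension, whose radius and margin in the feature space of $K_d$ satisfy $(R/\gamma)^2\le N$. Then the bounds of Theorems 6 and 8 hold with $N/3$ in place of $N$. The constants do not depend on $d$.*

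**Proof:** Take an $(N/3)$-separable distribution on unit vectors, and divide each instance by $\sqrt d$. The kernel value of two rescaled instances is

$$\left(1+\frac{\mathbf x\cdot\mathbf x'}d\right)^d=1+\mathbf x\cdot\mathbf x'+\sum_{j=2}^d\binom dj\frac{(\mathbf x\cdot\mathbf x')^j}{d^{\,j}},$$

which can be computed from one inner product query. Every term on the right is a kernel, so the feature vector can be taken to contain $\mathbf x$ as a block. Placing the original separator on that block preserves its margin. The squared radius is $(1+1/d)^d<3$, so $(R/\gamma)^2\le N$. The given learner thus yields an $(N/3,\epsilon)$-accurate learner with the same budgets. ∎

The same proof covers the Gaussian kernel $\exp(-\|\mathbf x-\mathbf x'\|^2/2)$. On unit vectors it equals $e^{-1}\exp(\mathbf x\cdot\mathbf x')$, so its feature vectors have length 1 and contain the block $\mathbf x/\sqrt e$.

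## 5 CONCLUSIONS AND OPEN PROBLEMS

Among learners that use the kernel as a black box and match the error bound of the voted perceptron up to a constant, its worst-case number of evaluations can be improved only by a constant factor. Postponing the work until the test instance is known does not change this. Unlimited extra data can save at most a factor of order $\log N$.

Three questions remain. First, we do not know whether extra data can in fact save that logarithm. By Theorem 8, a learner that saves more than a constant factor must make $\Omega(N/\epsilon)$ queries after the test instance arrives.

Second, our budgets are hard limits. If only the expected number of queries is bounded, by $\bar Q$, then stopping the learner after $\bar Q/\epsilon$ queries adds at most $\epsilon$ to its error. For $\epsilon\le1/48$, Theorem 6 therefore bounds $\bar Q$ with the factor $1/\epsilon$ removed. This is the right order for fixed $\epsilon$ and $m=O(N)$, but we have not determined how the expected cost depends on $\epsilon$.

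Third, the bounds say nothing about algorithms that read the coordinates of the instances. Such an algorithm sees the types in our construction immediately, so a comparable lower bound for it would need different hard distributions.
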